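# Optimal-Size Quantization for Vector Search under Streaming Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large vector database answers approximate nearest neighbor (ANN) queries from short codes in main memory and keeps the vectors themselves on disk. Aden-Ali, Ferhatosmanoglu, Greaves-Tunnell, Mishra and Wagner showed that codes of $O(\epsilon^{-2}\log N\,(\log\frac1{\epsilon\delta}+\log\log N))$ bits per point can be kept dynamically consistent under insertions and deletions, with one disk read and one disk write per update. We reduce this to the optimal $O(\epsilon^{-2}\log N)$ bits per point, even for polynomially small failure probability $\delta$. We keep dynamic consistency and the I/O sizes, and updates take $\tilde O(\epsilon^{-2}+N^\alpha)$ expected time for any constant $\alpha>0$. Matching their polylogarithmic update time costs a factor $\log\log N$ in memory. We also shrink the read from $O(\epsilon^{-2}\log N)$ to $O(\epsilon^{-2}+\log N)$ words, with consistency holding with high probability. Finally, we prove lower bounds on disk traffic. For small $\epsilon$ they show that our memory, read and write sizes are simultaneously optimal.

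## 1 Introduction

Short codes that support $(1+\epsilon)$-ANN search have to depend on the data. Two nearby vectors must be described at a fine resolution, while an isolated vector need not be. An insertion can therefore make discarded bits of old vectors relevant again, and these bits must be fetched from disk.

Aden-Ali et al. [1] formalized this setting in their *DySk* model. They also defined *dynamic consistency*, which requires an updated index to answer exactly as a newly built one would. Their main theorem [1, Theorem 3.1] maintains a compressed quadtree of
$$O\!\left(n\,\epsilon^{-2}\log N\left(\log\tfrac1{\epsilon\delta}+\log\log N\right)\right)$$
bits for $n\le N$ points, with one read and one write per update. For $\delta=1/N$, this is no better than keeping every dimension-reduced vector in memory. The known lower bound is only $\Omega(\epsilon^{-2}\log n)$ bits per point [7].

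A smaller static sketch would not by itself close this gap. An ANN sketch returns an identifier but no distance, so answers from separate sketches cannot be merged. Buffering new points, or keeping logarithmically many static pieces, therefore does not work directly. We ask: *how much memory, and how much disk traffic, does ANN quantization need under streaming updates?*

### 1.1 Our Contributions

The table lists our upper bounds for polynomial aspect ratio and $\delta\ge N^{-O(1)}$. Constant factors are omitted.

| | Bits per point | Words read | Update time |
|---|---|---|---|
| Static sketch [7] | $\epsilon^{-2}\log N\log\frac1\epsilon$ | n/a | n/a |
| Dynamic sketch [1] | $\epsilon^{-2}\log N(\log\frac1{\epsilon\delta}+\log\log N)$ | $\epsilon^{-2}\log N$ | $\tilde O(\epsilon^{-2}\log^2N)$ |
| Theorem 3.1, $\alpha=1/\log N$ | $\epsilon^{-2}\log N\log\log N$ | $\epsilon^{-2}\log N$ | $\epsilon^{-2}\log^2N$ |
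| Theorem 3.1, constant $\alpha$ | $\epsilon^{-2}\log N$ | $\epsilon^{-2}\log N$ | $(\epsilon^{-2}+N^\alpha)\log^2N$ |
| Theorem 3.2, constant $\alpha$ | $\epsilon^{-2}\log N$ | $\epsilon^{-2}+\log N$ | $\tilde O(\epsilon^{-2}N^\alpha)$ |

Theorem 3.3 gives the lower bounds. When $1/\delta$ and the aspect ratio are polynomially large, any structure with $o(\epsilon^{-2}\log^2N)$ bits per point needs reads of $\Omega(\epsilon^{-2})$ words and writes of $\Omega(\epsilon^{-2}\log N)$ words.

Our memory and I/O bounds hold with high probability, and our update times are expected. Queries scan the quantized data in near-linear time. Section 3 explains why the polylogarithmic query time stated in [1] is unattainable under the Strong Exponential Time Hypothesis (SETH).

**Our techniques.** We write a randomly shifted Gaussian projection of each point in binary. A query passes over the bit planes, from the most significant down, and discards the points that are noticeably farther from it in Hamming distance than the best survivor. This rule does not refer to any data structure. Any representation that evaluates it exactly is therefore dynamically consistent, even if the representation depends on the update history.

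Our representation is a tree of differences between nearby points. Such differences can accumulate along a long path, so every point needs a nearby reference point, or *anchor*, at every scale. A binary counter along each path supplies these anchors at the cost of one extra scale per insertion. An anchor needs its own bit plane only when another anchor is nearby. We keep the anchors without a stored plane very far apart. As a result, an insertion disturbs at most one of them per scale, and we can identify it before touching the disk.

### 1.2 Prior Methods

The structure of [1] is a dynamic version of QuadSketch [6] with the out-of-sample extension of Indyk and Wagner [7]. Encoding points by displacements along a tree comes from this line of work [6, 7, 8]. For distances within a static dataset, randomized rounding is known to remove the $\log(1/\epsilon)$ factor [2, 8]. The construction in [8] also trades preprocessing time against size.

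A single bit plane is the universal quantizer of Boufounos [3, 4]. It plays the role of the single-scale sketch of Kushilevitz, Ostrovsky and Rabani [9]. Section 5 credits the other tools we use.

## 2 Definitions and Computational Model

The dataset $X$ is drawn from a universe $\mathcal U\subset\mathbb R^d$ whose nonzero distances lie in $[1,\Phi]$. The data structure does not know $\mathcal U$. Points carry $O(\log N)$-bit identifiers, and a query returns an identifier.

Let $\epsilon,\delta\in(0,1)$. In *streaming $(\epsilon,\delta)$-ANN*, $X$ undergoes insertions and deletions that are chosen independently of the random seed. At any time, and for any fixed $q\in\mathbb R^d$, the answer $x$ must satisfy $\|q-x\|\le(1+\epsilon)\min_{x'\in X}\|q-x'\|$ with probability at least $1-\delta$.

We write $n=|X|$. The parameter $N$ is a sufficiently large upper bound on $n$, $1/\delta$, $1/\epsilon$ and $\log\Phi$. Logarithms are binary, and
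$$L=\lceil\log(160\Phi/\epsilon)\rceil .$$
A word has $\Theta(\log(N\Phi))$ bits, so $L$ bits fit in $O(1)$ words. *With high probability* means with probability at least $1-N^{-10}$ at any given operation.

### 2.1 Dynamic Consistency

We call a structure *dynamically consistent* if, for every fixed seed, its answers to all queries depend only on the current dataset. This implies [1, Definition 2.1].

### 2.2 The DySk Model

The disk maps addresses to data. One I/O reads or writes a list of addresses that is specified in advance, and its size is the amount of data transferred. Queries cannot access the disk.

The bounds in [1] apply after a random projection, whose storage and evaluation are not charged. We likewise do not charge for the seed, or for projecting a newly inserted point or a query. Our memory bounds also exclude an I/O buffer of $O(\epsilon^{-2}\log N)$ words, which is the size of a constant number of projected vectors.

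## 3 Optimal ANN Quantization with Dynamic Updates

**Theorem 3.1.** *For every $\alpha\in[1/\log N,1]$, streaming $(\epsilon,\delta)$-ANN has a dynamically consistent data structure with the following guarantees. The update time is expected, and the other bounds hold with high probability.*

- **Memory size:** $O(n\epsilon^{-2}\log N\cdot\log(2/\alpha))$ *bits.*
- **I/Os per update:** *one read and one write, each of $O(\epsilon^{-2}L\log N)$ bits, that is, $O(\epsilon^{-2}\log N)$ words.*
- **Update time:** $O((\epsilon^{-2}+N^\alpha)L\log N)$.
- **Query time:** $O(n\epsilon^{-2}L\log N)$.

*If $|\mathcal U|\le N$, as in [1], then with probability $1-N^{-10}$ the memory and I/O bounds hold for all update sequences at once.*

The read can be made smaller than a single projected vector.

**Theorem 3.2.** *Fix a constant $\alpha\in(0,1]$ and suppose that $\log\Phi=O(\epsilon^{-2}\log N)$. There is a variant that, with high probability, agrees with the structure of Theorem 3.1 on every query and satisfies:*

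- **Memory size:** $O(n\epsilon^{-2}\log N)$ *bits.*
- **I/Os per update:** *one read of $O((\epsilon^{-2}+\log\Phi)\log N)$ bits and one write of $O(\epsilon^{-2}L\log N)$ bits.*

*Its expected update time is $\epsilon^{-2}N^\alpha(L\log N)^{O(1)}$.*

Our lower bound allows a free seed, unlimited computation and any number of I/O rounds.

**Theorem 3.3.** *Let $\epsilon\le1/16$, $\delta\le\epsilon^4$, $\Phi\ge32$ and $d\ge n+1+\delta^{-1}\log\Phi$. Suppose that a streaming $(\epsilon,\delta)$-ANN structure uses at most $nB$ bits of memory after $n$ insertions. Suppose also that each insertion receives at most $R$ bits from the disk and writes at most $W$ bits, counting addresses. Then*
$$R+\frac{B}{\log\Phi}=\Omega\!\left(\frac{\log(1/\delta)}{\epsilon^2}\right),\qquad B+W=\Omega\!\left(\frac{\log(1/\delta)\log\Phi}{\epsilon^2}\right).$$

This also covers bounds that hold with high probability, since exceeding a bound can be counted as an error.

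For memory, [7, Theorem B.1] proves that even a static sketch with $\delta<n^{-2}$ needs $\Omega(n\epsilon^{-2}\log n)$ bits. That theorem assumes $d=\Omega(\epsilon^{-2}\log n)$, integer coordinates of range at least $1/\epsilon$, and $n^{-1/2+\Omega(1)}\le\epsilon\le\epsilon_0$ for a small constant $\epsilon_0$.

For example, take $N=\Phi=1/\delta=n^3$ and $n^{-1/4}\le\epsilon\le\epsilon_0$, in high dimension. For constant $\alpha$, our memory is optimal, and our write size is optimal for that memory. If also $\epsilon\le1/\sqrt{\log n}$, the read size of Theorem 3.2 is optimal too.

We leave two questions open. One is the optimal size of a single read for larger $\epsilon$. The other is whether optimal memory is compatible with polylogarithmic update time.

**On query time.** Theorem 3.1 of [1] states $\tilde O(\epsilon^{-2}\log^2N)$ time for queries as well as updates. With those times, inserting one set and querying with another would solve $(1+\epsilon)$-approximate bichromatic closest pair in near-linear time. Rubinstein [13, Theorem 4.1] proved under SETH that for every $\beta>0$ there is an $\epsilon>0$ for which this problem needs $\Omega(n^{2-\beta})$ time, even in $\{0,1\}^{O(\log n)}$. So that query bound cannot hold unless randomized SETH fails.

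We describe the structure of Theorem 3.1 next. The three theorems are proved in Appendices A, B and C, respectively.

## 4 The Method: Sieving Bit Planes

### 4.1 The Basic Quantizer

Rescale so that nonzero distances lie in $[10,10\Phi]$. For a large absolute constant $c$, set
$$b=\lceil c\log N\rceil,\qquad m=b\lceil\epsilon^{-2}\rceil,\qquad\eta=\epsilon/100 .$$
Let $K=2^s$ be the least power of two with $12b/\sqrt K\le\alpha\ln N$. Then $K\ge144$ and $s=O(\log(2/\alpha))$.

For $i\in[m]$, independently draw $g_i\sim N(0,I_d)$ and $u_i$ uniform in $[0,2^L)$. Define
$$Y_i(x)=\lfloor\langle g_i,x\rangle+u_i\rfloor\bmod2^L .$$
The *levels* are $0,\dots,L-1$. The *plane* $h_j(x)\in\{0,1\}^m$ consists of bit $j$ of every $Y_i(x)$, and we set $h_j=0$ for $j\ge L$. Let $H_j(x,y)$ be the fraction of coordinates in which $h_j(x)$ and $h_j(y)$ differ.

**Skeletons.** The *skeleton* $Z(x)$ consists of the first $b$ coordinates of $Y(x)$. Let $\rho(x,y)$ be the average, over these coordinates, of the circular distance modulo $2^L$. For every seed, $\rho$ is a pseudometric bounded by $2^{L-1}$. Define $\rho_j$ in the same way from $\lfloor Z/2^j\rfloor$, modulo $2^{L-j}$. Then
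$$|\rho_j(x,y)-2^{-j}\rho(x,y)|\le1. \tag{1}$$

**Keys.** The *level-$j$ key* of $x$ consists of the first $b$ bits of $h_{j+s}(x)$, so it is a function of $Z(x)$. Let $\mathcal N_j(z)$ be the set of level-$j$ keys of all integer vectors within $\ell_1$ distance $16b2^j$ of $Z(z)$, reduced modulo $2^L$. We call $(x,j)$ a *hit* for $z$ if the level-$j$ key of $x$ lies in $\mathcal N_j(z)$. For every seed,
$$\rho(z,x)\le16\cdot2^j\quad\Longrightarrow\quad(x,j)\text{ is a hit for }z. \tag{2}$$
*Slice $j$* of a point is its plane $h_j$ together with its level-$j$ key.

**Labels.** The *label* $\Lambda_\ell(x,y)$ encodes the matrix with columns $h_j(x)-h_j(y)$ for $j=\ell,\dots,L-1$. Call a vector a *run* if it is zero or has one of the forms
$$\pm(-1,\dots,-1,1,0,\dots,0),\qquad\pm(-1,\dots,-1),$$
where the repeated parts may be empty. These are the patterns produced by a binary carry.

Write each row of the matrix as $t$ explicit entries followed by a run with $k$ nonzero entries, with $t$ as small as possible. Encode it by a prefix-free string of $3t+2\log(k+1)+O(1)$ bits. The label is the concatenation of these strings.

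Let $p(\sigma)=\mathbb E\operatorname{dist}(\sigma\gamma,2\mathbb Z)$, where $\gamma$ denotes a standard normal variable.

**Lemma 4.1.** *For fixed $z$ and $j$, we have $\mathbb E|\mathcal N_j(z)|\le N^\alpha$, and $\mathcal N_j(z)$ can be listed in expected time $O(bN^\alpha)$. Moreover, fix $q\in\mathbb R^d$ and a set $P\subseteq\mathcal U$ of $O(N)$ points. With probability at least $1-N^{-20}$, the following hold for all $x,y\in P$ and all levels $j$.*

- *(a) $\frac12\|x-y\|\le\rho(x,y)\le\|x-y\|$.*
- *(b) $|H_j(q,x)-p(\|q-x\|/2^j)|\le\eta$.*
- *(c) If $(y,j)$ is a hit for $x$, then $\rho(x,y)\le K2^j$.*
- *(d) If $\rho(x,y)\le2^j$, then $\Lambda_j(x,y)$ has $O(m)$ bits.*

**The query rule.** $\mathrm{Sieve}(q,X)$ starts with $S=X$ and does the following for $j=L-1,\dots,0$.

1. Let the *leader* $y\in S$ minimize $H_j(q,y)$, with ties broken by identifier.
2. Keep only those $x\in S$ with $H_j(q,x)\le H_j(q,y)+2\eta$ and $\rho_j(x,y)\le2$.

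It returns the last leader.

**Lemma 4.2.** *If (a) and (b) hold on $X$, then $\mathrm{Sieve}(q,X)$ is a $(1+\epsilon)$-approximate nearest neighbor of $q$ in $X$.*

### 4.2 The Anchor Tree

We first handle insertions only. Points are the nodes of a rooted tree. Each node has a *level* $\ell$ and a *clock* $\tau$. The root has $\ell=L-1$ and $\tau=0$. For any other node $z$, with parent $\pi(z)$, set
$$\ell(z)=\min\{\ell\ge0:\rho(z,\pi(z))\le2^\ell\},\qquad\tau(z)=\tau(\pi(z))+2^{\ell(z)} .$$
The interval $(\tau(\pi(z)),\tau(z)]$ contains exactly one multiple of $2^{\ell(z)}$. Let $2^{v(z)}$ be the largest power of two that divides it.

A node $z$ is a *$j$-anchor* if $j\le\ell(z)$ or $j=v(z)$. Let $a_j(x)$ be the first $j$-anchor on the path from $x$ to the root, which may be $x$ itself. A $j$-anchor is *exposed at $j$* if its slice $j$ is stored in memory. Otherwise it is *hidden at $j$*.

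Memory holds the tree, the node levels, the labels $\Lambda_{\ell(z)}(z,\pi(z))$ and the exposed slices. The disk holds the *record* of each node, which consists of its clock and its $L$ separately addressed slices. We maintain three invariants for every seed.

- **(I1)** A hidden $j$-anchor is at $\rho$-distance more than $16\cdot2^j$ from every other $j$-anchor.
- **(I2)** Any two hidden $j$-anchors are at $\rho$-distance more than $4K2^j$.
- **(I3)** If $z$ is hidden at $j$, then $j<\ell(z)$.

The root is initially exposed at $L-1$ only.

**Lemma 4.3.** *For every seed, $\rho(x,a_j(x))<2^{j+1}$. If (I1) holds, then Sieve can be evaluated exactly from memory on any nonempty set of nodes.*

### 4.3 Dynamic Updates

To insert $z$ into a nonempty tree, we need two kinds of information.

- **(L1)** A node $x$, with its record, such that for every integer $j\ge0$ the following holds. If some node is within $\rho$-distance $2^j$ of $z$, then $\rho(z,x)\le K2^j$.
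- **(L2)** For each level $j$, at most one node $y_j$, with its slice $j$, such that every hidden $j$-anchor within $\rho$-distance $16\cdot2^j$ of $z$ equals $y_j$.

Given these, $\mathrm{Attach}(z)$ makes $z$ a child of $x$ and computes its level, clock and label. Call a level *active* if it lies in $[\ell(z)-2s-2,\ell(z)]$ or equals $v(z)$. At each active level $j$, Attach exposes $z$. It also exposes $y_j$ if $y_j$ is hidden at $j$.

**Lemma 4.4.** *Attach preserves (I1)–(I3) and adds at most $4s+8$ slices to memory.*

### 4.4 Disk-Efficient Search

Call $(x,j)$ a *sentinel* if $x$ is exposed at $j$ and hidden at $j-1$. We keep the exposed pairs in one balanced search tree and the sentinels in another, both ordered by level and key. The procedure $\mathrm{Locate}(z)$ is as follows.

1. For every level $j$, look up all keys of $\mathcal N_j(z)$ in both search trees. Find an exposed hit $(x_0,j_0)$ of lowest level, and up to two sentinel hits per level. An exposed hit exists, because the root is a hit at level $L-1$.
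2. For each level $j$, let $y_j$ be the node of a lowest sentinel hit at a level greater than $j$, if there is one.
3. In one I/O, read the records of $x_0$ and $y_0$, and slices $j$ and $j-1$ of each $y_j$. Skip any undefined item.
4. Check the following.
   - **(C1)** $\rho(z,x_0)\le K2^{j_0}$.
   - **(C2)** No level has two sentinel hits.
   - **(C3)** There is no sentinel hit $(y,j)$ such that $y_j\ne y$, the node $y_j$ is hidden at $j-1$, and $(y_j,j-1)$ is a hit.
5. If the checks pass, return the $\rho$-closer of $x_0$ and $y_0$, together with the nodes $y_j$. Otherwise, obtain (L1) and (L2) by scanning all records on disk.

**Lemma 4.5.** *Under (I1)–(I3), Locate provides (L1) and (L2) for every seed. If (c) holds for $z$ and the nodes of the tree, then all checks pass.*

### 4.5 Putting Everything Together

**Batches.** A constant number of points can be inserted with a single read. Run Locate for each of them against the old tree, and merge the reads. Then attach the points in turn, correcting the information as follows.

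For (L1), use the closest among the returned node and the earlier points of the batch. For (L2), suppose that an earlier point of the batch is hidden at $j$ and lies within $16\cdot2^j$ of $z$. By (I2) it is the only such node, so it replaces $y_j$. Otherwise $y_j$ remains valid, because old nodes never become hidden. If the tree is empty, the first point of the batch becomes its root.

**Deletions.** A deletion flags its node as dead, and queries run Sieve on the live nodes. We remove dead nodes by rebuilding in phases.

A phase starts with a tree $\mathcal T$ that contains all $n_0$ live points, and an empty tree $\mathcal T'$. It lasts $\lceil n_0/4\rceil+1$ updates. Queries use $\mathcal T$, and updates are applied to both trees.

The read of each update also fetches the records of the next four surviving points among the original $n_0$, in order of insertion. The following update inserts those that are still live into $\mathcal T'$, in one batch with its own new point. At the end of the phase, $\mathcal T'$ contains every live point and replaces $\mathcal T$.

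## 5 Extended Related Work

**Search and updates.** Searching a lossy index and then repairing the result with one disk access is the approach of [1]. It goes back to the blind search in string B-trees [5]. Probing many buckets of one table, to avoid storing many tables, is used by Panigrahy [12]. Our deletions follow the global rebuilding method [11].

**Coding and lower bounds.** The digests in Appendix B are a form of Slepian–Wolf coding [14]. The instance in Appendix C uses the sparse vectors of [7, Theorem B.1]. It stacks them across scales, as in the lower bounds for distance estimation [7, 10].

## Appendix A. Analysis of the Data Structure

### A.1 Bit Planes

**Proof of Lemma 4.1.**

*Listing keys.* If $j+s\ge L$, then $\mathcal N_j(z)=\{0\}$. Otherwise put $D=K2^j$ and $r=16b2^j$. Keys are constant on the cells of the grid of side $D$ in $\mathbb Z^b$. It therefore suffices to list the cells within $\ell_1$ distance $r$ of $Z(z)$. Backtracking over the coordinates takes $O(b)$ time per cell, since every partial choice within the distance budget can be completed.

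The coordinates of $Z(z)$ are independent and uniform modulo $D$. In one coordinate, for each integer $t\ge1$, the expected number of grid intervals at distance exactly $t$ is $2/D$. Bound the indicator of $\mathrm{dist}\le r$ by $e^{\lambda(r-\mathrm{dist})}$, for $\lambda>0$. The expected number of cells is then at most
$$e^{\lambda r}\Big(1+\frac2D\sum_{t\ge1}e^{-\lambda t}\Big)^b\le\exp\Big(\lambda r+\frac{2b}{\lambda D}\Big).$$
The best $\lambda$ gives $\exp(2\sqrt{2br/D})\le\exp(12b/\sqrt K)\le N^\alpha$.

We now show that each of (a)–(d) fails with probability at most $2Ne^{-\Omega(b)}$ for a fixed pair and level. There are $O(N^3)$ choices of pair and level, so a union bound completes the proof when $c$ is large.

*(a)* Assume $x\ne y$. The circular distance in coordinate $i$ is within $1$ of
$$\xi_i=\operatorname{dist}(\langle g_i,x-y\rangle,2^L\mathbb Z).$$
Since $2^{L-1}\ge8\|x-y\|$, the mean of $\xi_i/\|x-y\|$ lies between $\mathbb E[|\gamma|\mathbf 1_{|\gamma|\le8}]>0.79$ and $\mathbb E|\gamma|<0.8$. These ratios are 1-Lipschitz functions of independent standard normals. By Gaussian concentration, their average lies in $[0.7,0.9]$ with probability $1-2e^{-\Omega(b)}$. The rounding error is at most $1\le0.1\|x-y\|$, which gives (a).

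*(b)* Given $g_i$, the uniform shift makes bit $j$ of $Y_i(q)$ and $Y_i(x)$ differ with probability $\operatorname{dist}(\langle g_i,q-x\rangle/2^j,2\mathbb Z)$. Hence $H_j(q,x)$ is an average of $m$ independent indicators with mean $p(\|q-x\|/2^j)$. By Hoeffding's inequality, (b) fails with probability at most $2e^{-2\eta^2m}\le2e^{-b/5000}$.

*(c)* By (a), it suffices to rule out hits when $\|x-y\|\ge K2^j$. In that case $j+s<L$. Condition on the values $(\langle g_i,x\rangle+u_i)\bmod2^L$. They determine $\mathcal N_j(x)$ and are independent of the $g_i$.

The key bits of $y$ are now independent. Each is the parity of $\lfloor a+\sigma\gamma\rfloor$ for some fixed $a$ and some $\sigma\ge1$. This integer has a unimodal distribution with atoms at most $1/\sqrt{2\pi}<0.4$. The alternating sum of a nonnegative unimodal sequence is, in absolute value, at most its largest term. So each parity has probability at most $0.7$. A hit therefore has probability at most $0.7^b\,\mathbb E|\mathcal N_j(x)|\le0.7^bN$.

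*(d)* By (a), it suffices to consider pairs with $\|x-y\|\le2^{j+1}$. Fix a row $i$, and let $t$ and $k$ be the parameters of its encoding. Put $A=\lfloor(\langle g_i,x\rangle+u_i)/2^j\rfloor$, and define $A'$ likewise for $y$. Then $|A-A'|\le2|\gamma|+1$ for a standard normal $\gamma$.

If $2^{t'}>|A-A'|$, then $\lfloor A/2^{t'}\rfloor$ and $\lfloor A'/2^{t'}\rfloor$ are equal or consecutive. The row is then a run after its first $t'$ entries. Thus $2^t=O(1+|\gamma|)$.

If $k>k'$, then $j+k'<L$ and a multiple of $2^{j+k'}$ separates the two shifted projections. This has probability at most $\mathbb E|\langle g_i,x-y\rangle|/2^{j+k'}\le2^{1-k'}$.

Let $\lambda_i$ be the length of the encoding of row $i$. By Cauchy–Schwarz,
$$\mathbb E\,2^{\lambda_i}=O\big(\mathbb E[8^t(k+1)^2]\big)\le c_0\qquad\text{whenever }\|x-y\|\le2^{j+1}, \tag{3}$$
for an absolute constant $c_0\ge2$. The rows are independent, so Markov's inequality gives $\Pr[\sum_i\lambda_i>(1+\log c_0)m]\le2^{-m}$. ∎

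**Proof of Lemma 4.2.** The Fourier series of the triangle wave gives
$$p(\sigma)=\frac12-\frac4{\pi^2}\sum_{k\ge1\text{ odd}}\frac{e^{-\pi^2k^2\sigma^2/2}}{k^2}.$$
So $p$ is increasing, and $p'(\sigma)\ge4\sigma e^{-\pi^2\sigma^2/2}\ge2/5$ on $[1/8,1/2]$.

Let $x^*$ be a nearest neighbor of $q$, at distance $r$. Let $j^*\ge0$ be the least integer with $r\le2^{j^*}/4$. If $j^*\ge L$, then $r>2^{L-3}\ge20\Phi/\epsilon$. The diameter of $X$ is then at most $\epsilon r$, and every answer is valid. So assume $j^*<L$.

Suppose that $x^*\in S$ at the start of a level $j\ge j^*$, and let $y$ be the leader. By (b) and monotonicity,
$$H_j(q,x^*)\le p(r/2^j)+\eta\le p(\|q-y\|/2^j)+\eta\le H_j(q,y)+2\eta .$$
So $x^*$ passes the Hamming test. Conversely, every $x$ that passes this test satisfies
$$p(\|q-x\|/2^j)\le H_j(q,y)+3\eta\le H_j(q,x^*)+3\eta\le p(r/2^j)+4\eta .$$
Put $\sigma=\max\{r/2^j,1/8\}\le1/4$. We have $p(\sigma+\epsilon/8)-p(\sigma)\ge\epsilon/20>4\eta$, so
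$$\|q-x\|\le(\sigma+\epsilon/8)2^j\le(1+\epsilon)\sigma2^j. \tag{4}$$
Applying (4) to $y$ gives $\|x^*-y\|\le2^j$. By (a) and (1), $\rho_j(x^*,y)\le2$. Hence $x^*$ survives level $j$.

By induction, (4) holds for all survivors of level $j^*$. If $j^*>0$, then $\sigma2^{j^*}=r$, so every survivor is a valid answer. If $j^*=0$, every survivor is within distance $1$ of $x^*$, and therefore equals $x^*$. Later levels only shrink $S$, and they never remove their own leader. ∎

### A.2 The Tree

**Proof of Lemma 4.3.** Let $u$ be a node on the path from $x$ to $a_j(x)$, other than $a_j(x)$. Then $\ell(u)<j$ and $v(u)\ne j$. The interval $(\tau(\pi(u)),\tau(u)]$ therefore contains no odd multiple of $2^j$. Indeed, such a number would be its unique multiple of $2^{\ell(u)}$, which would force $v(u)=j$.

These intervals partition $(\tau(a_j(x)),\tau(x)]$. That interval thus contains no odd multiple of $2^j$, and so has length less than $2^{j+1}$. By the triangle inequality,
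$$\rho(x,a_j(x))\le\sum_u2^{\ell(u)}=\tau(x)-\tau(a_j(x))<2^{j+1}.$$

Since $\ell(u)<j$, the label of each such $u$ contains $h_j(u)-h_j(\pi(u))$. Summing along the path, memory determines
$$\tilde h_j(x)=\begin{cases}h_j(x)&\text{if }a_j(x)\text{ is exposed at }j,\\ h_j(x)-h_j(a_j(x))&\text{otherwise.}\end{cases}$$

When Sieve starts level $j$, the set $S$ has $\rho$-diameter at most $12\cdot2^j$. For $j=L-1$ this is trivial. For smaller $j$, (1) shows that all survivors are within $3\cdot2^{j+1}$ of the previous leader.

The anchors $a_j(x)$, for $x\in S$, are therefore pairwise within $16\cdot2^j$. By (I1), either all of them are exposed or all of them coincide. In both cases $\tilde h_j-h_j$ is constant on $S$. So we know $h_j(x)-h_j(y)$ for all $x,y\in S$. The identity
$$m\big(H_j(q,x)-H_j(q,y)\big)=\big\langle\mathbf 1-2h_j(q),\;h_j(x)-h_j(y)\big\rangle$$
then determines the leader and the outcome of the Hamming test.

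Finally, $x$ and $y$ survived all higher levels, so we know their differences in every plane from $j$ upward. These determine $\lfloor Z(x)/2^j\rfloor-\lfloor Z(y)/2^j\rfloor$, and hence $\rho_j(x,y)$. ∎

**Proof of Lemma 4.4.** There are at most $2s+4$ active levels, and each adds at most two slices. Invariant (I3) holds because $\ell(z)$ is active, and so is $v(z)$ when it is a level. Exposing an old anchor cannot violate an invariant. It remains to check pairs that involve $z$, at a level $j$ where $z$ is an anchor.

If $j$ is active, then $z$ is exposed at $j$. By (L2), no anchor within $16\cdot2^j$ of $z$ remains hidden at $j$.

Otherwise $j<\ell(z)-2s-2$. Suppose that some old node is within $4K2^j=2^{j+s+2}$ of $z$. Then (L1) gives $\ell(z)\le j+2s+2$, a contradiction. So both (I1) and (I2) hold. ∎

**Proof of Lemma 4.5.** A full scan finds an exact $\rho$-nearest node, which gives (L1). It also gives (L2), since by (I2) at most one hidden $j$-anchor is within $16\cdot2^j$ of $z$. Now assume that the checks pass.

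*(L2).* Let $y$ be hidden at $j$, with $\rho(z,y)\le16\cdot2^j$. By (2), $(y,i)$ is a hit for every $i\ge j$. By (I3), there is a least $j_1>j$ at which $y$ is exposed, and $y$ is hidden throughout $[j,j_1)$. Hence $(y,j_1)$ is a sentinel hit.

Suppose that some sentinel hit has its level strictly between $j$ and $j_1$, and let $(y',i)$ be the highest one. By (C2), $y_i=y$. Also $y\ne y'$, because $y$ is hidden at $i$. But $y$ is hidden at $i-1\ge j$, and $(y,i-1)$ is a hit. This contradicts (C3). So there is no such sentinel hit, and $y_j=y$.

*(L1).* Let $x$ be a node with $\rho(z,x)\le2^j$. We may assume $j<L$, since $\rho\le2^{L-1}$. If $j_0\le j$, then (C1) suffices.

Otherwise there is no exposed hit at any level up to $j$. By Lemma 4.3, the anchor $a=a_j(x)$ is within $3\cdot2^j$ of $z$. So $(a,j)$ is a hit, and $a$ must be hidden at $j$. By (L2), $a=y_j$. There are no sentinel hits at levels up to $j$, so $y_j=y_0$. Thus $\rho(z,y_0)\le3\cdot2^j\le K2^j$.

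*The checks.* Assume (c). Then (C1) is immediate. A violation of (C2) or (C3) at level $j$ would give two distinct nodes, both hidden at $j-1$ and both within $K2^j$ of $z$. Their distance would be at most $4K2^{j-1}$, contradicting (I2). ∎

### A.3 Proof of Theorem 3.1

**Build:** Insert the points one at a time.

**Consistency and accuracy:** By Lemmas 4.4 and 4.5, the invariants hold for every seed. By Lemma 4.3, the answer is always $\mathrm{Sieve}(q,X)$, which depends only on $q$, $X$ and the seed. By Lemmas 4.1 and 4.2, it is valid with probability at least $1-N^{-20}\ge1-\delta$.

**Main memory space:** A tree that is started when $n_0$ points are live receives at most $5n_0/4+2$ nodes in that phase. It receives $O(n_0+1)$ more in the next phase and is then discarded. During a phase that starts with $n_0$ live points, their number stays in $[3n_0/4-2,\,5n_0/4+2]$. Hence both trees always have $O(n+1)$ nodes.

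At a given operation, the set $P$ of points in the trees and batches depends only on the update sequence. Apply Lemma 4.1 to $P$. By (d), every label has $O(m)$ bits. By Lemma 4.4, there are $O(s)$ slices per node on average, each of $O(m)$ bits.

Identifiers, levels, pointers and search trees add $O(\log N)$ bits per node and per slice. This includes search trees that find a node by its identifier and a slice by its node and level. The total is $O(nsm)$ bits. The buffer holds $O(1)$ records and $O(L)$ further slices.

**I/Os:** By (c) and Lemma 4.5, no scan occurs. An update calls Locate at most six times and prefetches at most four records. All of these addresses are computed from memory, so they form one read of $O(mL)$ bits. One write stores the record of the new point and the clocks of the $O(1)$ new nodes.

If $|\mathcal U|\le N$, take $P=\mathcal U$. Then (c) and (d) cover all update sequences at once.

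**Update time:** Listing and looking up keys takes expected time $O(LN^\alpha\log N)$. Exposing $(x,j)$ can change the sentinel status only of $(x,j)$ and $(x,j+1)$. So the remaining work, including the labels, takes $O(mL)$ time. A scan costs $O(NmL)$ time and occurs with probability at most $N^{-20}$.

**Query:** For each level $j$ and each $j$-anchor $a$, traverse the nodes $x$ with $a_j(x)=a$ in depth-first order. Maintain $\tilde h_j(x)$ by adding and subtracting label columns. By (d), this takes $O(m)$ time per node, so the total time is $O(nmL)$.

For each survivor, retain its Hamming score and the first $b$ entries of $\tilde h_j$. Also retain the difference between its truncated skeleton and that of the leader, modulo $2^{L-j}$. This difference has a representative of $\ell_1$ norm $O(b)$, so it takes $O(b)$ bits. It is updated by doubling and adding the next plane difference. The working space is therefore $O(nb+mL)$ bits. ∎

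## Appendix B. Shorter Reads

**Proof of Theorem 3.2.** Since $\alpha$ is constant, $s=O(1)$. By assumption, $L=O(m)$. We maintain the same trees as before, but obtain their contents with less reading. Note that parents, levels, clocks and exposures depend only on the skeletons.

**Main memory space:** Put $w=\lceil Lb/m\rceil$. Each node additionally keeps in memory its clock and its keys at the levels divisible by $w$. This adds $O(L+\log N)+b(L/w+1)=O(m)$ bits per node.

**Disk contents:** Split the coordinates $b+1,\dots,m$ into blocks of size $b'=\lceil\alpha\log N/\log c_0\rceil$, where the last block may be shorter. Add to the seed an independent, uniformly random linear map
$$F:\mathbb F_3^{b'\times L}\to\mathbb F_3^b .$$
For each block, apply $F$ to the matrix of bits $\ell,\dots,L-1$ of $Y(x)$ in that block, padded with zeros. The results form the *level-$\ell$ digest* of $x$, which has $O(bm/b')=O(m)$ bits.

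We store the skeleton, the $L$ keys and the $L$ digests of each point at separate addresses. The write still has $O(mL)$ bits.

**Recovering a label:** We compute $\Lambda_\ell(z,x)$ from the skeletons and the level-$\ell$ digests of $z$ and $x$. The first $b$ rows come from the skeletons. For each remaining block, subtracting the digests gives the image under $F$ of the required matrix. Enumerate binary strings in order of length, and accept the first that encodes a matrix with this image. Stop after $N^{16}$ strings, using the zero matrix if none was accepted.

Condition on the randomness of the first $b$ coordinates, and assume that (a) and (c) hold. This fixes every tree edge $(z,x)$ and its level $\ell$, and it ensures that $\|z-x\|\le2^{\ell+1}$. The other coordinates and $F$ remain independent of this conditioning.

Let $\lambda$ be the length of the true encoding of a block. It appears among the first $2^{\lambda+1}$ strings. By (3),
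$$\mathbb E\,2^{\lambda+1}\le2c_0^{b'}=O(N^\alpha).$$
Distinct matrices over $\{-1,0,1\}$ remain distinct over $\mathbb F_3$, so each wrong matrix is accepted with probability $3^{-b}$. A block is therefore decoded incorrectly with probability $O(N^\alpha(3^{-b}+N^{-16}))$.

There are $O(N)$ edges and $O(N^2)$ blocks per edge. So with high probability all labels are correct, and all answers agree with those of Theorem 3.1. Errors do not carry over to later trees, since those are built from the disk.

Decoding takes expected time $\epsilon^{-2}N^\alpha(L\log N)^{O(1)}$. The cap of $N^{16}$ strings makes the contribution of the excluded event, which has probability at most $N^{-20}$, negligible.

**The read:** Rebuilding now prefetches only skeletons, which suffice for steps 1 and 2 of Locate. In step 3, we read only the skeletons of $x_0$ and $y_0$, and the level-$(j-1)$ key of each $y_j$. These $O(bL)$ bits determine the checks and all decisions of Attach.

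For each point $z$ of the batch, Attach also needs two digests at level $\ell(z)$ and the slices at the active levels. To include these in the same read, we list in advance $O(w)$ possibilities for the triple $(\pi(z),\ell(z),\tau(z))$.

Suppose first that the parent is $x\in\{x_0,y_0\}$. Using the keys in memory, find the least multiple $i\ge0$ of $w$ for which $(x,i)$ is a hit. Every $i\ge L$ is a hit. By (c), or trivially if $i\ge L$, we have $\rho(z,x)\le K2^i$. If $i>0$, then (2) gives $\rho(z,x)>16\cdot2^{i-w}$. Hence $\ell(z)\in[i-w,i+s]$. The clock of $x$ is in memory, so this leaves $O(w)$ triples.

Suppose instead that the parent is an earlier point of the batch. The two skeletons then determine $\ell(z)$. By induction, the clock of that point has $O(w)$ possible values. A batch has at most five points, so there are $O(w)$ triples in total.

Each triple determines $O(1)$ active levels. For each triple, we request its two digests. For each of its active levels $j$, we request slice $j$ of $y_j$ and of every batch point. The newly inserted point needs no requests, because we hold its full projection. The whole read has
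$$O(bL+wm)=O(bL+m)=O\big((\epsilon^{-2}+\log\Phi)\log N\big)$$
bits. If a check fails or the true triple is missing from the list, we fetch what is needed by further reads. Under (c), neither happens. ∎

## Appendix C. Lower Bounds on Disk Traffic

**Proof of Theorem 3.3.** Set
$$k=\lfloor(8\epsilon)^{-2}\rfloor,\qquad\theta=k^{-1/2},\qquad M=\lfloor1/(4\delta)\rfloor,\qquad J=\lfloor\log\Phi\rfloor-4 .$$
Then $8\epsilon\le\theta\le1/2$ and $M/k\ge8\epsilon^2/\delta\ge\delta^{-1/2}$. Hence
$$E:=\log\binom Mk\ge\frac k2\log\frac1\delta=\Omega\big(\epsilon^{-2}\log(1/\delta)\big),$$
and in particular $E\ge32$.

**The dataset:** Take orthonormal vectors $f$, $e_i$ for $i\in[n]$, and $e_{j,a}$ for $j\in[J]$ and $a\in[M]$. Let the $V_{i,j}$ be independent uniform $k$-subsets of $[M]$. Insert the points
$$x_i=10e_i+\theta\sum_{j=1}^J2^{-j}\sum_{a\in V_{i,j}}e_{j,a},\qquad i\in[n].$$
Let $\mathsf S$ be the resulting memory state. Let $\mathsf C_{i,j}$ consist of the seed and all sets that precede $V_{i,j}$ in lexicographic order. By the chain rule for mutual information, some pair $(i,j)$ satisfies
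$$I(V_{i,j};\mathsf S\mid\mathsf C_{i,j})\le B/J. \tag{5}$$

**One more insertion:** Let $x'$ be obtained from $x_i$ by dropping the terms at scales $j,\dots,J$. It is determined by $\mathsf C_{i,j}$. We have $\|x_i-x'\|^2=4^{-j}\nu$, where $\nu=\sum_{t=0}^{J-j}4^{-t}\in[1,4/3]$. Insert
$$z=x'+2^{-j}\sqrt{\nu-\theta}\,f .$$
All distances among the $n+1$ points lie in $[2^{-J},16]$. After scaling by $2^J$ they lie in $[1,\Phi]$.

**The queries:** For $a\in[M]$, let $q_a=x'+2^{-j}e_{j,a}$. Then
$$4^j\|q_a-z\|^2=\nu+1-\theta,\qquad4^j\|q_a-x_i\|^2=\nu+1-2\theta\cdot\mathbf 1[a\in V_{i,j}].$$
Both distances are below $1$, and all other points are at distance more than $10$ from $q_a$. The larger of the two squared distances exceeds the smaller by a factor of at least $1+3\theta/7>(1+\epsilon)^2$.

So the only valid answer is $x_i$ if $a\in V_{i,j}$, and $z$ otherwise. With probability at least $1-M\delta\ge3/4$, the answers to all $M$ queries reveal $V_{i,j}$.

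**Reads:** Let $\Pi$ be the bits received from the disk while $z$ is inserted. From $\mathsf C_{i,j}$, $\mathsf S$ and $\Pi$ we can simulate this insertion. We can then simulate all the queries, because they do not access the disk. By Fano's inequality and (5),
$$\frac E2\le\frac{3E}4-1\le I(V_{i,j};\mathsf S,\Pi\mid\mathsf C_{i,j})\le\frac BJ+R .$$
Since $J=\Theta(\log\Phi)$, this is the first bound.

**Writes:** Repeat the argument, with $\mathsf S$ enlarged by everything written during the first $n$ insertions. It now has at most $n(B+W)$ bits. It also determines the disk contents, so $\Pi$ is not needed for the simulation. We obtain $E/2\le(B+W)/J$, which is the second bound. ∎
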